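\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{lemA}{Lemma A}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathsf E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ol}{\overline}

\begin{document}

\title{A short proof of the filtering theorem for sequences with periodically
stationary multiplicative seasonal increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luz and Moklyachuk on the optimal linear
filtering of a vector-valued sequence with stationary generalized multiple
increments observed in uncorrelated stationary noise. We assume only that the
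coefficients of the estimated functional are absolutely summable and that the
spectral densities satisfy the minimality condition. The spectral characteristic
and the mean square error are obtained by completing a square and taking one
orthogonal projection. No spectral factorization or theory of Hardy spaces is
used. The infinite system of equations in the theorem, read as a system for the
Fourier coefficients of integrable functions, is shown to have a unique solution,
which is the limit of the solutions of its finite sections. In the vector case the
original statement needs a correction of transposes and of the order of two
factors, and we prove the corrected statement.
\end{abstract}

\noindent\textbf{Keywords}: periodically stationary increments, optimal linear
estimate, mean square error, minimality condition, duality, Jensen's inequality.

\section{Introduction}

Many time series in economics and the natural sciences become stationary only
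after ordinary and seasonal differencing. The standard example is the
multiplicative seasonal model of Box and Jenkins \cite{BJ}. Another departure from
stationarity is a periodic covariance function, studied by Gladyshev \cite{Gl}.
Sequences with periodically stationary generalized multiple (GM) increments have
both features, and they may also have long memory.

Luz and Moklyachuk \cite{LM21} considered the filtering of such sequences from
noisy observations. Their main result, \cite[Theorem 3.1]{LM21}, expresses the
optimal estimate and its error through three infinite matrices $\mb P$, $\mb S$,
$\mb Q$. Their results on periodic sequences and on minimax filtering are built on
it. The proof follows the projection method of Kolmogorov \cite{Ko}. Two unknown
functions are expanded in series, two sets of conditions are converted into an
infinite linear system, and $\mb P$ is inverted. The expansions and the inversion
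are not justified there, and the error formula is given without its calculation.
In \cite{LM23} the same authors express $\mb P^{-1}$ through canonical
factorizations of the spectral densities.

This article proves the theorem by a more direct route. Let $w$ be the spectral
density of the observed increments. Completing a square shows that the error of
any linear estimate equals $\langle\mb Q\mb a,\mb a\rangle$ plus a squared distance
in $L_2(w^{-1})$. In that space $\mb P$ is the Gram matrix of the exponentials with
positive frequencies, and the linear system is the system of normal equations for
one projection. So the error formula, the optimality of the estimate and the
solvability of the system are obtained together. The only analytic point is a
uniqueness lemma, which we prove in a few lines from Jensen's inequality.

Several ideas used here are known. The duality between $L_2(w)$ and $L_2(w^{-1})$
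is due to Nakazi \cite{Na} and to Miamee and Pourahmadi \cite{MP}. It was extended
to vector sequences by Frank and Klotz \cite{FK}, whose work is the closest to ours
in method. Our decomposition \eqref{dec} is their Theorem 3.11, and our lemma
examines the same function $Vw^{-1}V^*$ as their proof does. They then cite the
theorem that non-negative $H^{1/2}$ functions are constant, due to Helson and
Sarason \cite{HS} and Neuwirth and Newman \cite{NN}, in the matrix form of Salehi
and Taylor \cite{ST}. We replace this theorem, and the Blaschke factorization used
to prove it in \cite{NN}, by an application of Jensen's inequality to
$\sin\sqrt z/\sqrt z$. The splitting of a filtering error into a smoothing error
and a revision is familiar in seasonal adjustment, see Pierce \cite{Pi}. For the
smoothing of vector sequences with stationary differences, see McElroy and Trimbur
\cite{MT}.

Section 2 fixes the notation for GM increments and their spectral densities.
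Section 3 states the theorem, compares it with the printed version and derives the
periodic case. The proof is in the Appendix. The minimax results of
\cite[Section 4]{LM21} are not considered.

\section{Stochastic sequences with stationary generalized multiple increments}

\subsection{Notation and definitions}

Let $B$ be the backward shift, $B\xi(m)=\xi(m-1)$. For positive integers
$\mu_j,s_j,d_j$, $j=1,\dots,r$, put
\[
 \chi(B)=\prod_{j=1}^r(1-B^{\mu_js_j})^{d_j}=\sum_{k=0}^{\kappa}e(k)B^k,\qquad
 \beta(i\lambda)=\prod_{j=1}^r\prod_{k=-[s_j/2]}^{[s_j/2]}
 \Big(i\lambda-\frac{2\pi ik}{s_j}\Big)^{d_j},
\]
where $\kappa=\sum_j\mu_js_jd_j$. We abbreviate $\chi=\chi(e^{-i\lambda})$ and
$\beta=\beta(i\lambda)$. Both functions have finitely many zeros in $[-\pi,\pi)$.

Integrals are taken over $[-\pi,\pi)$, and $d\nu=d\lambda/2\pi$. The Fourier
coefficients of an integrable function $V$ are $[V]_k=\int Ve^{-i\lambda k}d\nu$.
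Constant vectors are columns, and $\vec\delta_1,\dots,\vec\delta_T$ is the standard
basis of $\mathbb C^T$. Vector-valued functions of $\lambda$ are \emph{rows}. The
star denotes the conjugate transpose. For sequences of vectors,
$\langle\mb x,\mb y\rangle=\sum_k\vec x(k)^\top\ol{\vec y(k)}$.

\begin{dfn}
A $T$-dimensional sequence $\vec\xi(m)$, $m\in\mathbb Z$, has \emph{stationary GM
increments with spectral density $f$} if $\chi(B)\vec\xi(m)$ is a wide sense
stationary sequence whose spectral density with respect to $\nu$ is
$\varphi=|\chi|^2|\beta|^{-2}f$.
\end{dfn}

This is the normalization of $f$ used in \cite{LM21}. As there, all stationary
sequences are taken to have zero mean.

\subsection{Spectral representation of the observed increments}

Let $\vec\eta(m)$ be a stationary sequence with spectral density $g$, uncorrelated
with $\vec\xi(m)$, and let $\vec\zeta=\vec\xi+\vec\eta$. The increments
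$\vec Y(m)=\chi(B)\vec\zeta(m)$ are stationary, with the integrable spectral density
\[
 w=\varphi+|\chi|^2g=\frac{|\chi|^2}{|\beta|^2}\,p,\qquad p=f+|\beta|^2g .
\]
Let $Z_0$, $Z_\eta$, $Z_Y$ be the orthogonal random measures of $\chi(B)\vec\xi$,
$\vec\eta$, $\vec Y$. The first two are uncorrelated, and
$dZ_Y=dZ_0+\chi\,dZ_\eta$. The measure $Z_\zeta$ that appears in \cite{LM21} is
given by $dZ_\zeta=(\beta/\chi)\,dZ_Y$.

Denote by $L_2(w)$ the Hilbert space of rows $u$ with $\int uwu^*d\nu<\infty$. The
map $u\mapsto\int u\,dZ_Y$ is an isometry of $L_2(w)$ into $L_2(\Omega)$, see
\cite{Ro}. It sends
\[
 \varepsilon_{k,j}(\lambda)=e^{i\lambda k}\vec\delta_j^{\,\top}
\]
to the $j$th component of $\vec Y(k)$.

\section{Hilbert space projection method of filtering}

\subsection{Filtering of vector-valued sequences with stationary GM increments}

\textbf{Filtering problem.} Given $\vec\zeta(k)$ for $k\le0$, find the linear
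estimate of
\[
 A\vec\xi=\sum_{k=0}^\infty\vec a(k)^\top\vec\xi(-k)
\]
with the least mean square error. We assume that
\begin{equation}\label{sum}
 \sum_{k=0}^\infty\|\vec a(k)\|<\infty,
\end{equation}
and that $p$ is invertible almost everywhere and satisfies the \emph{minimality
condition}
\begin{equation}\label{min}
 \int\Tr w^{-1}\,d\nu=\int\frac{|\beta|^2}{|\chi|^2}\Tr p^{-1}\,d\nu<\infty .
\end{equation}
The further condition $\sum(k+1)\|\vec a(k)\|^2<\infty$ of \cite{LM21} will not be
needed. The problem is made precise in the same three stages as in \cite{LM21}.

\emph{Stage (i).} Since $A\vec\xi=A\vec\zeta-A\vec\eta$ and $A\vec\zeta$ is
observed, the element to be estimated is
\[
 A\vec\eta=\int\alpha\,dZ_\eta,\qquad
 \alpha(\lambda)=\sum_{k=0}^\infty\vec a(k)^\top e^{-i\lambda k}.
\]

\emph{Stage (ii).} Let $H^0$ be the closed span of the components of $\vec Y(k)$,
$k\le0$. It consists of the integrals $\int u\,dZ_Y$ with $u\in L_2^0(w)$, the
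closed span in $L_2(w)$ of the $\varepsilon_{k,j}$, $k\le0$. The linear estimates
of $A\vec\xi$ are
\begin{equation}\label{est}
 \widehat A\vec\xi=A\vec\zeta-\int h\,dZ_\zeta=A\vec\zeta-\int u\,dZ_Y,\qquad
 h=\frac{\chi}{\beta}\,u,\quad u\in L_2^0(w).
\end{equation}
The row $h$ is called the spectral characteristic of the estimate.

\emph{Stage (iii).} The term $A\vec\zeta$ cancels in
$A\vec\xi-\widehat A\vec\xi$. The optimal estimate is therefore the one that
minimizes
\[
 \Delta(u)=\E\Big|A\vec\eta-\int u\,dZ_Y\Big|^2,\qquad u\in L_2^0(w).
\]

Define the sequences $\mb a=(\vec a(k))_{k\ge0}$ and
$\mb a_\mu=(\vec a_\mu(k))_{k\ge0}$, where
\[
 \vec a_\mu(k)=\sum_{l=\max\{k-\kappa,0\}}^{k}e(l-k+\kappa)\,\vec a(l),
 \quad\text{so that}\quad
 \ol\chi\alpha=\sum_{k=0}^\infty\vec a_\mu(k)^\top e^{-i\lambda(k-\kappa)} .
\]
Define matrices with $T\times T$ blocks, indexed by $l,k\ge0$, by
\begin{equation}\label{PSQ}
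 \mb P_{l,k}=[w^{-1}]_{l-k}^\top,\qquad
 \mb S_{l,k}=[gw^{-1}]_{l+1+k-\kappa}^\top,\qquad
 \mb Q_{l,k}=[fp^{-1}g]_{k-l}^\top .
\end{equation}

Conditions \eqref{sum} and \eqref{min} do not make $\mb P$ and $\mb S$ operators on
$\ell_2$ (Remark \ref{l2}). We therefore form the products by summing under the
integral sign.
\begin{itemize}
\item The sequence $\mb b=\mb S\mb a_\mu$ has the entries
$\vec b(l)^\top=[\ol\chi\alpha gw^{-1}]_{l+1}$, $l\ge0$. By termwise integration,
this is the ordinary product whenever $\mb S$ is defined, that is, whenever
$gw^{-1}$ is integrable.
\item Let $\mc C$ be the class of sequences $\mb c=(\vec c(k))_{k\ge0}$ for which
$\sum_{k\ge0}\vec c(k)^\top e^{i\lambda(k+1)}$ is the Fourier series of a row $C$,
with $C$ and $Cw^{-1}$ both integrable. For $\mb c\in\mc C$ the sequence
$\mb P\mb c$ has the entries $(\mb P\mb c)(l)^\top=[Cw^{-1}]_{l+1}$, $l\ge0$. For
absolutely summable $\mb c$ this is again the ordinary product.
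\end{itemize}
Finally, let $\mb P_n$ and $\mb b_n$ be the sections of $\mb P$ and $\mb b$ with
indices $0,\dots,n-1$, and put
$\langle\mb b,\mb P^{-1}\mb b\rangle=
\lim_{n\to\infty}\langle\mb b_n,\mb P_n^{-1}\mb b_n\rangle$.

\begin{thm}\label{main}
Let conditions \eqref{sum} and \eqref{min} hold. Then $\mb b$, $\mb Q$ and
$\langle\mb b,\mb P^{-1}\mb b\rangle$ are well defined. The system
$\mb P\mb c=\mb S\mb a_\mu$ has exactly one solution
$\mb c=\mb P^{-1}\mb S\mb a_\mu$ in $\mc C$, and this solution is the entrywise
limit of $\mb P_n^{-1}\mb b_n$. Let $C$ be the row with the Fourier series
$\sum_{k\ge0}\vec c(k)^\top e^{i\lambda(k+1)}$. The optimal estimate of $A\vec\xi$
is given by \eqref{est} with
\begin{equation}\label{h}
 h=\big(\ol\chi\alpha g-C\big)\,p^{-1}\,\frac{\ol\beta}{\ol\chi},
\end{equation}
and its mean square error is
\begin{align}
 \Delta&=\int\frac1{|\chi|^2}\big(\ol\chi\alpha f+|\beta|^2C\big)p^{-1}gp^{-1}
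 \big(\ol\chi\alpha f+|\beta|^2C\big)^*d\nu\notag\\
 &\quad+\int\frac{|\beta|^2}{|\chi|^2}\big(\ol\chi\alpha g-C\big)p^{-1}fp^{-1}
 \big(\ol\chi\alpha g-C\big)^*d\nu\label{err1}\\
 &=\big\langle\mb S\mb a_\mu,\mb P^{-1}\mb S\mb a_\mu\big\rangle
 +\langle\mb Q\mb a,\mb a\rangle.\label{err2}
\end{align}
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

Formula \eqref{h} is formula (17) of \cite{LM21}, and \eqref{err1}, \eqref{err2}
are the two parts of its formula (18). The rows $\alpha$, $C$, $h$ are the
transposes of the columns $A$, $C_{\ol\mu}$, $\vec h_{\ol\mu}$ used there.

\begin{cor}
Under condition \eqref{min}, the optimal estimate of
$\sum_{k=0}^N\vec a(k)^\top\vec\xi(-k)$ and its error are given by Theorem
\ref{main} with $\vec a(k)=0$ for $k>N$. For the single value $\xi_j(-N)$, take
$\vec a(N)=\vec\delta_j$ and all other coefficients zero. In that case
$\langle\mb Q\mb a,\mb a\rangle=\int(fp^{-1}g)_{jj}\,d\nu$.
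\end{cor}

\begin{rem}\label{l2}
For $T=1$ the matrix $\mb P$ is bounded on $\ell_2$ only if $w^{-1}$ is essentially
bounded, and it is bounded below only if $w$ is essentially bounded \cite{GS}.
Neither property follows from \eqref{min}. The entries of $\mb S$ may even fail to
exist. For $\chi(B)=1-B$, $\varphi=|\lambda|^{1/2}$ and $g=|\lambda|^{-1/2}$,
condition \eqref{min} holds, but $gw^{-1}\sim|\lambda|^{-1}$ at zero. So some
convention is needed for the products above.

The convention adopted here includes the $\ell_2$ reading. Suppose that $w^{-1}$ is
essentially bounded, so that $\mb P$ is a bounded operator. Then
$\ell_2\subset\mc C$, and $\mb P$ acts on $\ell_2$ in the ordinary way. Any
$\ell_2$ solution of the system, in particular the one given by a bounded inverse,
is then the solution $\mb c$ of the theorem, by uniqueness. In the notation of the
Appendix, $\rho w^{-1}$ is square integrable by \eqref{L1}, and Parseval's identity
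gives $\|C\|^2=(\rho,C)=\langle\mb b,\mb c\rangle$. Hence the first term of
\eqref{err2} is the ordinary $\ell_2$ inner product.
\end{rem}

\begin{rem}
The matrices \eqref{PSQ} differ from those printed in \cite{LM21} in two respects.
First, the blocks of $\mb P$ and $\mb S$ are transposed. Second, $fp^{-1}g$
replaces $fgp^{-1}$ in $\mb Q$. (Our $\mb Q$ is also transposed as a whole, which
does not affect $\langle\mb Q\mb a,\mb a\rangle$ for real $\mb a$.) For $T=1$ and
real $\mb a$ nothing changes. Both corrections already appear in the restatement
\cite[Theorem 2]{LM23}, whose matrices agree with \eqref{PSQ} apart from the sign
of the Fourier index in $\mb Q$. The next example shows that neither correction can
be omitted.
\end{rem}

\begin{exm}
Let $T=2$, $\chi(B)=1-B$, $A\vec\xi=\xi_1(0)$, and
\[
 g=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
 w=\begin{pmatrix}10&0\\0&20\end{pmatrix},\qquad \varphi=w-|\chi|^2g>0 .
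\]
Then $\vec Y$ is a white noise. Among the $\vec Y(k)$, $k\le0$, only $\vec Y(0)$ is
correlated with $\eta_1(0)$, with covariances $(1,1)$. Hence
$\Delta=1-\frac1{10}-\frac1{20}=\frac{17}{20}$. With the matrices \eqref{PSQ}, the
two terms of \eqref{err2} are $\frac3{20}$ and $\frac7{10}$, as required. With the
matrices printed in \cite{LM21} they are $\frac3{10}$ and $\frac35$.
\end{exm}

\begin{rem}
Theorem \ref{main} does not require the densities to be bounded. It therefore
applies to fractionally integrated sequences whenever their increments of integer
order are stationary and satisfy \eqref{min}.
\end{rem}

\subsection{Filtering of sequences with periodically stationary GM increments}

Let $\xi(m)$ and $\eta(m)$ be uncorrelated scalar sequences, and let
$\zeta=\xi+\eta$. Suppose that $\chi(B^T)\xi(m)$ and $\eta(m)$ have zero means, and
that their covariances are unchanged when both arguments are shifted by $T$. To
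estimate $A\xi=\sum_{k\ge0}a(k)\xi(-k)$, put, for $j=1,\dots,T$,
\begin{equation}\label{block}
 \xi_j(m)=\xi(mT-j+1),\quad \eta_j(m)=\eta(mT-j+1),\quad a_j(m)=a(mT+j-1).
\end{equation}
Each block is listed backwards in time, unlike in \cite{LM21}, so that the blocks
with $m\le0$ contain exactly the observed times.

\begin{cor}
Let $\sum|a(k)|<\infty$, and let the vector sequences \eqref{block} have spectral
densities $f$, $g$ satisfying \eqref{min}. Consider the estimates $A\zeta-\gamma$
of $A\xi$, where $\gamma$ lies in the closed span of $\chi(B^T)\zeta(k)$, $k\le0$.
The optimal one is given by \eqref{est} and \eqref{h}, and its mean square error by
\eqref{err1} and \eqref{err2}.
\end{cor}

\begin{proof}
The sequences $\chi(B)\vec\xi$ and $\vec\eta$ are stationary, and $A\xi=A\vec\xi$.
The components of $\vec Y(m)$, $m\le0$, are exactly the variables
$\chi(B^T)\zeta(k)$, $k\le0$. So Theorem \ref{main} applies.
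\end{proof}

\section*{Appendix}

We use two textbook facts (see \cite{Ka,Ru}). First, the Fej\'er means of an
integrable function converge to it in $L_1$, so a subsequence of them converges
almost everywhere under an integrable majorant. Second, every entire function
$\Phi$ with $\Phi(0)=1$ satisfies Jensen's inequality
$\int\log|\Phi(e^{i\lambda})|\,d\nu\ge0$.

\begin{lemA}
Let the rows $V$ and $U=Vw^{-1}$ be integrable. If $[V]_k=0$ for $k\le0$ and
$[U]_k=0$ for $k\ge1$, then $V=0$ almost everywhere.
\end{lemA}

\begin{proof}
Take Fej\'er means $V_n\to V$ and $U_n\to U$ that converge almost everywhere, with
$|V_n|+|U_n|\le D\in L_1$. Then $G_n=V_nU_n^*$ is a polynomial in $e^{i\lambda}$
with no constant term, and $G_n\to G=Vw^{-1}V^*\ge0$ almost everywhere. The entire
function
\[
 \sigma(z)=\frac{\sin\sqrt z}{\sqrt z}=\sum_{k=0}^\infty\frac{(-z)^k}{(2k+1)!}
\]
satisfies $\sigma(0)=1$, $|\sigma(z)|\le e^{\sqrt{|z|}}$, and $|\sigma(x)|<1$ for
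$x>0$. Jensen's inequality gives $\int\log|\sigma(G_n)|\,d\nu\ge0$. Since
$\log|\sigma(G_n)|\le\sqrt{|G_n|}\le D$, Fatou's lemma gives
$\int\log|\sigma(G)|\,d\nu\ge0$. The last integrand is zero where $G=0$ and
negative where $G>0$. Hence $G=0$, and so $V=0$, almost everywhere.
\end{proof}

\noindent\emph{Proof of Theorem \ref{main}.}
Let $\mc K=L_2(w^{-1})$, with inner product $(V,W)=\int Vw^{-1}W^*d\nu$ and norm
$\|\cdot\|$. Put
\[
 \rho=\ol\chi\alpha g,\qquad
 q=g-|\chi|^2gw^{-1}g=\varphi w^{-1}g=fp^{-1}g .
\]

\emph{Step 1. Completing the square.} Since $w=\varphi+|\chi|^2g$, for any rows
$\alpha$ and $u$ we have
\begin{equation}\label{sq}
 (\alpha-\chi u)g(\alpha-\chi u)^*+u\varphi u^*
 =\alpha q\alpha^*+(\rho-uw)w^{-1}(\rho-uw)^* .
\end{equation}
Indeed, both sides equal $\alpha g\alpha^*-u\rho^*-\rho u^*+uwu^*$. The choice
$u=\rho w^{-1}$ shows that $q\ge0$. Thus $0\le q\le g$ and
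$\rho w^{-1}\rho^*\le\alpha g\alpha^*$. As $\alpha$ is bounded by \eqref{sum}, it
follows that $q$ is integrable and $\rho\in\mc K$.

The error $A\vec\eta-\int u\,dZ_Y$ equals
$\int(\alpha-\chi u)\,dZ_\eta-\int u\,dZ_0$, and these two terms are uncorrelated.
So $\Delta(u)$ is the integral of the left side of \eqref{sq}. Termwise integration
gives $\int\alpha q\alpha^*d\nu=\langle\mb Q\mb a,\mb a\rangle$. Therefore
\begin{equation}\label{dist}
 \Delta(u)=\langle\mb Q\mb a,\mb a\rangle+\|\rho-uw\|^2 .
\end{equation}

\emph{Step 2. The projection.} For $V\in\mc K$ we have the pointwise bounds
\begin{equation}\label{L1}
 |V|^2\le(\Tr w)\,Vw^{-1}V^*,\qquad |Vw^{-1}|^2\le(\Tr w^{-1})\,Vw^{-1}V^* .
\end{equation}
Both traces are integrable. By the Cauchy--Schwarz inequality, $V$ and $Vw^{-1}$
are integrable, with $L_1$ norms at most a constant times $\|V\|$. The rows
$\varepsilon_{k,j}w$ and $\varepsilon_{k,j}$ belong to $\mc K$, and
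\begin{equation}\label{coef}
 (V,\varepsilon_{k,j}w)=[V]_k\,\vec\delta_j,\qquad
 (V,\varepsilon_{k,j})=[Vw^{-1}]_k\,\vec\delta_j .
\end{equation}
Let $\mc M$ be the closed span in $\mc K$ of the $\varepsilon_{k,j}w$ with $k\le0$,
and let $\mc N$ be that of the $\varepsilon_{k,j}$ with $k\ge1$. By \eqref{coef},
$\mc M\perp\mc N$. By \eqref{coef} and Lemma A, only zero is orthogonal to both.
Hence
\begin{equation}\label{dec}
 \mc K=\mc M\oplus\mc N .
\end{equation}
The isometry $u\mapsto uw$ maps $L_2^0(w)$ onto $\mc M$. Let $C$ be the orthogonal
projection of $\rho$ on $\mc N$. By \eqref{dist} and \eqref{dec}, the minimum of
$\Delta(u)$ is attained exactly at
\begin{equation}\label{opt}
 u=(\rho-C)w^{-1},\qquad\text{and}\qquad
 \Delta=\langle\mb Q\mb a,\mb a\rangle+\|C\|^2 .
\end{equation}
Multiplying this $u$ by $\chi/\beta$ gives \eqref{h}. Also
$\alpha-\chi u=(\ol\chi\alpha f+|\beta|^2C)p^{-1}/\ol\chi$, so the left side of
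\eqref{sq} is the integrand of \eqref{err1}.

\emph{Step 3. The normal equations.} The sequence $\mb b$ is defined because
$\rho w^{-1}$ is integrable. By \eqref{coef}, the relation $C\perp\mc M$ says that
$[C]_k=0$ for $k\le0$, so the coefficients of $C$ form a sequence $\mb c\in\mc C$.
The relation $\rho-C\perp\mc N$ says that $\mb P\mb c=\mb b$. By Lemma A, the
difference of two solutions in $\mc C$ is zero.

Let $C_n$ be the projection of $\rho$ on the span of the $\varepsilon_{k,j}$ with
$1\le k\le n$. These rows are linearly independent and $\mb P_n$ is their Gram
matrix. So $C_n$ has the coefficients $\mb P_n^{-1}\mb b_n$, and
$\|C_n\|^2=(\rho,C_n)=\langle\mb b_n,\mb P_n^{-1}\mb b_n\rangle$. The spans
increase and their union is dense in $\mc N$. Hence $C_n\to C$ in $\mc K$, and
therefore in $L_1$. Thus $\mb P_n^{-1}\mb b_n\to\mb c$ entrywise and
$\|C\|^2=\langle\mb b,\mb P^{-1}\mb b\rangle$, which turns \eqref{opt} into
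\eqref{err2}. \hfill$\square$

\end{document}
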